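\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\g}{\mathbf g}
\newcommand{\gh}{\widehat{\mathbf g}}
\newcommand{\h}{\mathbf h}
\newcommand{\z}{\mathbf z}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\calN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the robustness of trust-region denoising\\ for modulo $1$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a H\"older continuous function is sampled on a grid, and that each sample is corrupted by noise and then reduced modulo $1$. Cucuringu and Tyagi estimate the clean residues by minimizing a Laplacian regularized least-squares objective over a sphere. Their main theorem bounds the correlation of the minimizer with the ground truth under arbitrary bounded noise. Its proof has two cases, and uses the global optimality conditions for trust-region sub-problems, a secular equation, and Fiedler's bound on algebraic connectivity. We give a one-page proof that needs none of these. The bound follows from the Lagrange equation and the triangle inequality, and uniqueness follows from convexity. The sharper of the two original constants is thereby obtained for all data and every regularization parameter.

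Applying Pythagoras' theorem to the same equation recovers the guarantees for Bernoulli-uniform and Gaussian noise without the Hanson-Wright inequality. The multivariate theorem follows as well.
\end{abstract}

\section{Introduction}\label{sec:intro}
Some measuring devices record a real quantity only up to multiples of a fixed period. A self-reset analog-to-digital converter folds a voltage back into its range, and a radar interferometer sees the height of a terrain through a phase. It is natural to denoise such data before trying to unwrap them.

Cucuringu and Tyagi \cite{CT18,CT} do this by placing the samples on the unit circle, penalizing differences between neighbors, and relaxing the resulting problem to a \emph{trust-region sub-problem}, that is, the minimization of a quadratic over a sphere. Their main result \cite[Theorem 1]{CT} says that the solution is unique and remains well correlated with the clean signal under any perturbation of small $\ell_2$ norm. It has one bound for data that are not orthogonal to the null space of the graph Laplacian. It has another, slightly sharper, for orthogonal data and weak regularization. The two are proved separately, by expanding the solution in an eigenbasis and locating the Lagrange multiplier. The second also needs a lower bound on the spectral gap of the graph.

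\paragraph{Overview of approach and contributions.}
Our starting point is that the sharper bound depends neither on orthogonality nor on the spectral gap. A single inequality, involving only the norm of the Laplacian, gives both bounds.
\begin{enumerate}
\item We prove \cite[Theorem 1]{CT} with its exact constants and its uniqueness assertions, without distinguishing cases (Theorem \ref{thm:main}, Corollary \ref{cor:CT}). The whole argument consists of Lemma \ref{lem:sol} and the proof in Section \ref{sec:bounded}.
\item We derive the two random noise guarantees \cite[Theorems 3 and 5]{CT} from one deterministic inequality and one use of Hoeffding's inequality (Theorem \ref{thm:random}). No random quadratic form has to be estimated.
\item We recover the multivariate guarantee \cite[Theorem 6]{CT} with somewhat better constants (Theorem \ref{thm:multi}).
\end{enumerate}

\paragraph{Outline of paper.}
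Section \ref{sec:setup} fixes the model, and Section \ref{sec:trs} introduces the estimator. Sections \ref{sec:bounded}, \ref{sec:random} and \ref{sec:multi} treat bounded noise, random noise and several variables. Section \ref{sec:related} discusses earlier work and identifies the steps taken from it, and Section \ref{sec:conclusion} concludes.

\section{Problem setup}\label{sec:setup}
Let $n\ge2$ and $x_i=(i-1)/(n-1)$ for $i=1,\dots,n$. The unknown function $f:[0,1]\to\mathbb R$ satisfies
\begin{equation}\label{eq:holder}
|f(x)-f(x')|\le M|x-x'|^\alpha
\end{equation}
for some $M>0$ and $\alpha\in(0,1]$. We observe noisy versions $y_i$ of $f(x_i)\bmod 1$, and define $\h,\z\in\mathbb C^n$ by
\[
h_i=\exp(2\pi\iota f(x_i)),\qquad z_i=\exp(2\pi\iota y_i),\qquad \iota=\sqrt{-1}.
\]
The noise models are those of \cite{CT}.
\begin{enumerate}
\item \textbf{Arbitrary bounded noise.} All that is assumed is $\sum_i|z_i-h_i|^2\le\delta^2n$, where $\delta\in[0,1]$.
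\item \textbf{Bernoulli-uniform noise.} Independently for each $i$, the clean residue is replaced with probability $p$ by a uniform point of $[0,1)$.
\item \textbf{Gaussian noise.} Here $y_i=(f(x_i)+\eta_i)\bmod 1$, with independent centered Gaussians $\eta_i$ of variance $\sigma^2$.
\end{enumerate}

\paragraph{Notation.}
We regard $\mathbb C^n$ as a real Euclidean space with the \emph{normalized} inner product $\ip{\vu}{\vv}=\frac1n\operatorname{Re}(\vu^*\vv)$ and the associated norm $\norm{\cdot}$. Thus $\h$ and $\z$ are unit vectors, and the bounded noise assumption reads $\norm{\z-\h}\le\delta$, or equivalently $\ip{\h}{\z}\ge1-\delta^2/2$. For a matrix $A$, we write $\norm A$ for its operator norm and $\calN(A)$ for its null space.

\section{The trust-region relaxation}\label{sec:trs}
Fix an integer $k\ge1$ and a parameter $\lambda>0$. Let $G$ be the graph on $\{1,\dots,n\}$ with edge set $E=\{\{i,j\}:0<|i-j|\le k\}$, let $L$ be its Laplacian, and put $H=\lambda L$. This matrix is positive semidefinite, and defines the seminorm
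\[
\norm{\vu}_H^2:=\ip{\vu}{H\vu}=\norm{H^{1/2}\vu}^2=\frac\lambda n\sum_{\{i,j\}\in E}|u_i-u_j|^2.
\]
The estimator of \cite{CT} is a solution $\gh$ of
\begin{equation}\label{eq:trs}
\min_{\norm{\g}=1}Q(\g),\qquad Q(\g):=\norm{\g}_H^2-2\ip{\g}{\z}.
\end{equation}
Solutions exist by compactness. In \cite{CT}, real and imaginary parts are stacked into vectors of $\mathbb R^{2n}$, marked with a bar, and the inner product is not normalized. The quantities written there as $\frac1n\ip{\bar\h}{\widehat{\bar\g}}$ and $\frac1{2n}\bar\z^TH\bar\z$ are our $\ip{\h}{\gh}$ and $\frac12\norm{\z}_H^2$.

We will not need a formula for $\gh$. The following two facts are enough.

\begin{lemma}\label{lem:sol}
Let $\gh$ solve \eqref{eq:trs}, and put $t=\ip{\gh}{\z}$ and $q=\norm{\gh}_H^2$. Then
\begin{equation}\label{eq:lagrange}
\z=t\,\gh+(H-qI)\,\gh.
\end{equation}
If $\z\not\perp\calN(H)$ or $\norm H\le1$, then $\gh$ is the only solution.
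\end{lemma}

\begin{proof}
The gradient of $Q$ at $\gh$ is normal to the sphere, so $\z-H\gh=\mu\gh$ for some real $\mu$. Taking the inner product with $\gh$ gives $\mu=t-q$, which is \eqref{eq:lagrange}.

Since $Q$ is convex, its minimizers over the closed unit \emph{ball} form a nonempty convex set $\mathcal K$. A point $\vu\in\mathcal K$ with $\norm{\vu}<1$ would satisfy $H\vu=\z$, which forces both $\z\perp\calN(H)$ and $\norm H>1$. So under either hypothesis $\mathcal K$ lies in the sphere, and is therefore the solution set of \eqref{eq:trs}. A sphere contains no line segment, so $\mathcal K$ is a single point.
\end{proof}

\section{Analysis for arbitrary bounded noise}\label{sec:bounded}
The smoothness of $f$ enters the bounds through the quantity
\[
S:=\frac{\lambda\pi^2M^2(2k)^{2\alpha+1}}{n^{2\alpha}}.
\]

\begin{theorem}\label{thm:main}
Suppose that $\norm{\z-\h}\le\delta$ with $\delta\in[0,1]$. For every $\lambda>0$, every solution $\gh$ of \eqref{eq:trs} satisfies
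\begin{equation}\label{eq:main}
\ip{\h}{\gh}\ \ge\ 1-\frac{3\delta}2-S+\frac{\norm{\z}_H^2}{2\left(1+4\lambda k-4\lambda k\sin^2\frac{\pi}{2n}\right)^2}.
\end{equation}
The solution is unique if $\z\not\perp\calN(H)$ or $\lambda<\frac1{4k}$.
\end{theorem}

Deleting the sine term can only weaken \eqref{eq:main}, so the theorem of Cucuringu and Tyagi is a special case.

\begin{corollary}[{\cite[Theorem 1]{CT}}]\label{cor:CT}
Suppose that $\norm{\z-\h}\le\delta$ with $\delta\in[0,1]$.
\begin{enumerate}
\item If $\z\not\perp\calN(H)$, then \eqref{eq:trs} has a unique solution $\gh$, and
\[
\ip{\h}{\gh}\ge1-\frac{3\delta}2-S+\frac{\norm{\z}_H^2}{2(1+4\lambda k)^2}.
\]
\item If $\z\perp\calN(H)$ and $\lambda<\frac1{4k}$, then \eqref{eq:trs} has a unique solution $\gh$, and \eqref{eq:main} holds.
\end{enumerate}
\end{corollary}

Two comments may help in reading the proof.
\begin{enumerate}
\item The hypotheses that separate the two parts of Corollary \ref{cor:CT} are used for uniqueness alone.
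\item In \cite{CT}, the sine term bounds the smallest positive eigenvalue of $H$ from below, which helps only when $\z\perp\calN(H)$. Here it measures how far $\norm H$ falls short of $4\lambda k$, which helps for every $\z$. The same number appears because the positive Laplacian eigenvalues of a path are symmetric about $2$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the graph and the function only through the next lemma.

\begin{lemma}\label{lem:graph}
We have $\norm H\le4\lambda k\cos^2\frac\pi{2n}$ and $\frac12\norm{\h}_H^2\le S$.
\end{lemma}

\begin{proof}
The Laplacian of a path on $\ell$ vertices has norm\footnote{This is classical; see \cite{Strang}. To check it, take $\theta=\pi j/\ell$ with $0\le j<\ell$, and $v_i=\cos((i-\frac12)\theta)$. Then $v_0=v_1\ne0$, $v_{\ell+1}=v_\ell$ and $2v_i-v_{i-1}-v_{i+1}=(2-2\cos\theta)v_i$. This gives all $\ell$ eigenvalues, and the largest is $2+2\cos(\pi/\ell)$.} $4\cos^2\frac\pi{2\ell}$. For each $s=1,\dots,k$, the edges $\{i,i+s\}$ form vertex-disjoint paths on at most $n$ vertices. Hence $L$ is a sum of $k$ matrices of norm at most $4\cos^2\frac\pi{2n}$.

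There are at most $kn$ edges. On each of them $|x_i-x_j|\le 2k/n$, so that $|h_i-h_j|\le2\pi|f(x_i)-f(x_j)|\le2\pi M(2k/n)^\alpha$. Thus $\frac12\norm{\h}_H^2\le\frac{\lambda}{2n}\cdot kn\cdot4\pi^2M^2(2k/n)^{2\alpha}=S$.
\end{proof}

Uniqueness follows from Lemma \ref{lem:sol}, because $\norm H\le4\lambda k$. Now let $\gh$ be any solution, with $t$ and $q$ as in that lemma. The Cauchy-Schwarz inequality and the comparison $Q(\gh)\le Q(\h)\le 2S-2+\delta^2$ give, respectively,
\begin{equation}\label{eq:basic}
\ip{\h}{\gh}\ge t-\delta\qquad\text{and}\qquad 1-t+\frac q2\le\frac{\delta^2}2+S.
\end{equation}
We have $|t|\le1$. Also $\norm{H-qI}\le\norm H$, since $q$ and the spectrum of $H$ both lie in $[0,\norm H]$. Multiply \eqref{eq:lagrange} by $H^{1/2}$, which commutes with $H-qI$, and use the triangle inequality:
\begin{equation}\label{eq:triangle}
\norm{\z}_H\le(1+\norm H)\sqrt q.
\end{equation}
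Together, \eqref{eq:basic} and \eqref{eq:triangle} yield
\begin{equation}\label{eq:general}
\ip{\h}{\gh}\ge1-\delta-\frac{\delta^2}2-S+\frac{\norm{\z}_H^2}{2(1+\norm H)^2}.
\end{equation}
Inserting $\delta^2\le\delta$ and $\norm H\le4\lambda k-4\lambda k\sin^2\frac\pi{2n}$ gives \eqref{eq:main}.
\end{proof}

\section{Analysis for random noise}\label{sec:random}
The two random models can be handled together. Given $\varepsilon\in(0,1/2)$, define $\rho$, $s$ and $w$ by
\[
\begin{array}{l|ccc}
 & \rho & s & w\\ \hline
\text{Bernoulli-uniform} & 1-p & \varepsilon & p\\
\text{Gaussian} & e^{-2\pi^2\sigma^2} & \varepsilon\rho & (1-\rho^2)^2
\end{array}
\]
and put $\delta=\sqrt{2(1-\rho+s)}$. The condition $\delta\le1$ means $p+\varepsilon\le1/2$ in the first model, and $(1-\varepsilon)e^{-2\pi^2\sigma^2}\ge1/2$ in the second.

\begin{theorem}\label{thm:random}
In either model, suppose that $\lambda<\frac1{4k}$ and $\delta\le1$. Then \eqref{eq:trs} has a unique solution $\gh$, and with probability at least $1-\exp(-ns^2/2)$,
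\begin{equation}\label{eq:random}
\ip{\h}{\gh}\ge1-\frac{3\delta}2+\frac{\lambda k(1-\varepsilon)w}{6(1+4\lambda k)^2}-S\left(1-\frac{\rho^2}{(1+4\lambda k)^2}\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:random} is the first bound in each of \cite[Theorems 3 and 5]{CT}. It implies the second, $\ip{\h}{\gh}\ge1-\frac{3\delta}2-S$. Every failure probability stated there contains the term $e\cdot\exp(-c'\rho^2\varepsilon^2n/16)$ (Bernoulli-uniform) or $e\cdot\exp(-c'\rho^2\varepsilon^2n/4)$ (Gaussian), with an unspecified absolute constant $c'$. For $c'=2$ this term exceeds $\exp(-ns^2/2)$. So both theorems follow, and the remaining terms in their failure probabilities can be dropped.

\begin{proof}[Proof of Theorem \ref{thm:random}]
In Section \ref{sec:bounded} we measured \eqref{eq:lagrange} in the seminorm $\norm{\cdot}_H$. Measuring it in the Euclidean norm gives a bound in which $\norm{\z}_H$ does not appear.

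\begin{proposition}\label{prop:pyth}
If $\norm{\z-\h}\le\delta$ and $\norm H\le\Lambda\le2$, then every solution of \eqref{eq:trs} satisfies
\[
\ip{\h}{\gh}\ge1-\delta-\frac{\Lambda}{1+\Lambda}\left(\frac{\delta^2}2+S\right).
\]
\end{proposition}

\begin{proof}
The two summands in \eqref{eq:lagrange} are orthogonal, and $H^2\preceq\Lambda H$. Hence
\[
t^2=1-\norm{H\gh}^2+q^2\ \ge\ 1-\Lambda q+q^2\ \ge\ (1-\Lambda q/2)^2.
\]
Since $Q(\gh)\le Q(-\gh)$, we have $t\ge0$, and therefore $q/2\ge(1-t)/\Lambda$. Substituting this in \eqref{eq:basic} gives $(1-t)(1+1/\Lambda)\le\delta^2/2+S$, and the claim follows from $\ip{\h}{\gh}\ge t-\delta$.
\end{proof}

Uniqueness holds for every $\z$ by Lemma \ref{lem:sol}. In both models,
\[
\ip{\h}{\z}=\frac1n\sum_{i=1}^n\cos\big(2\pi(y_i-f(x_i))\big)
\]
is an average of $n$ independent variables with values in $[-1,1]$ and mean $\rho$. Hoeffding's inequality \cite{Hoeffding} states that such an average is smaller than $\rho-s=1-\delta^2/2$ with probability at most $\exp(-ns^2/2)$. Outside this event $\norm{\z-\h}\le\delta$, and Proposition \ref{prop:pyth} with $\Lambda=4\lambda k<1$ gives
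\[
\ip{\h}{\gh}\ \ge\ 1-\delta-\frac{\delta^2}4-\frac{\Lambda S}{1+\Lambda}\ \ge\ 1-\frac{3\delta}2+\frac{\delta^2}4-S\left(1-\frac1{1+\Lambda}\right).
\]
In both models $w\le2(1-\rho)\le\delta^2$, so the third term in \eqref{eq:random} is at most $\delta^2/24$. Finally, $\rho^2/(1+\Lambda)^2\le1/(1+\Lambda)$, and \eqref{eq:random} follows.
\end{proof}

\begin{remark}\label{rem:better}
\normalfont
Proposition \ref{prop:pyth} also gives a second proof of part 2 of Corollary \ref{cor:CT}, which does not even use the spectrum of a path. Let $\Lambda=4\lambda k\le1$ and $\norm{\z-\h}\le\delta\le1$. The inequality $|u_i-u_j|^2\le2|u_i|^2+2|u_j|^2$ shows that $\norm H\le\Lambda$, and so
\[
\norm{\z}_H^2-\norm{\h}_H^2=\ip{(H-\tfrac\Lambda2I)(\z+\h)}{\z-\h}\le\Lambda\delta\le\delta.
\]
Thus $R:=\frac\delta2+S$ is at least $\frac12\norm{\z}_H^2$, and Proposition \ref{prop:pyth} yields
\[
\ip{\h}{\gh}\ge1-\delta-R+\frac{R}{1+\Lambda}\ge1-\frac{3\delta}2-S+\frac{\norm{\z}_H^2}{2(1+4\lambda k)}.
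\]
This improves on \eqref{eq:main}, because $1+\Lambda\le(1+\frac\Lambda2)^2\le(1+\Lambda\cos^2\frac\pi{2n})^2$.
\end{remark}

\section{Analysis for multivariate functions}\label{sec:multi}
Let $f:[0,1]^d\to\mathbb R$ satisfy \eqref{eq:holder} for the Euclidean distance. It is sampled at the $n=m^d$ points of $\{0,\frac1{m-1},\dots,1\}^d$, where $m\ge2$. The graph $G$ now has vertex set $\{1,\dots,m\}^d$, and joins distinct vertices at $\ell_\infty$ distance at most $k$. Define $\h$, $\z$, $H$ and problem \eqref{eq:trs} as before, and put
\[
D:=(2k+1)^d-1,\qquad S_d:=\frac{\lambda\pi^2M^2(2k)^{2\alpha}d^{\alpha}D}{n^{2\alpha/d}}.
\]

\begin{theorem}\label{thm:multi}
Suppose that $\norm{\z-\h}\le\delta$ with $\delta\in[0,1]$. For every $\lambda>0$, every solution $\gh$ of \eqref{eq:trs} satisfies
\[
\ip{\h}{\gh}\ge1-\frac{3\delta}2-S_d+\frac{\norm{\z}_H^2}{2\left(1+2\lambda D-2\lambda D\sin^2\frac\pi{2m}\right)^2}.
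\]
The solution is unique if $\z\not\perp\calN(H)$ or $\lambda<\frac1{2D}$.
\end{theorem}

This contains \cite[Theorem 6]{CT}. That result has $d^{2\alpha}$ in place of $d^\alpha$. In place of $2\lambda D\sin^2\frac\pi{2m}$ it has either $0$ or $4\lambda\kappa\sin^2\frac\pi{2n}$, where $\kappa$ is the vertex connectivity of $G$. The latter is no larger than our term, since $n\ge m$ and the degree of a corner gives $\kappa\le(k+1)^d-1\le D/2$.

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Only Lemma \ref{lem:graph} has to be adapted. The nonzero vectors of $\{-k,\dots,k\}^d$ form $D/2$ pairs $\pm\mathbf s$. For each pair, the edges $\{\mathbf i,\mathbf i+\mathbf s\}$ form vertex-disjoint paths. Each path has at most $m$ vertices, because some coordinate is strictly monotone along it. Hence $\norm H\le2\lambda D\cos^2\frac\pi{2m}$ and $|E|\le nD/2$. On every edge $|h_{\mathbf i}-h_{\mathbf j}|\le2\pi M(2k\sqrt d/m)^\alpha$, so $\frac12\norm{\h}_H^2\le S_d$. Now use Lemma \ref{lem:sol}, and \eqref{eq:basic}--\eqref{eq:general} with $S_d$ in place of $S$.
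\end{proof}

\section{Related work}\label{sec:related}

\subsection{Denoising modulo samples}
The estimator and Corollary \ref{cor:CT} first appeared in \cite{CT18}. The random noise and multivariate guarantees were added in \cite{CT}. Two short steps above are taken from that work and reproved here: the comparison with the ground truth \eqref{eq:basic} is the argument of \cite[Lemma 3]{CT}, and the second half of Lemma \ref{lem:graph}, with its multivariate form, comes from \cite[Lemmas 4 and 6]{CT}. The idea of bounding $\norm{\gh}_H$ from below by $\norm{\z}_H$ is also theirs.

What we replace is the longest part of their proof. They start from the characterization of global minimizers in \cite{Sorensen,Hager}, and study the secular equation for the multiplier according to whether it has a pole at zero. In \cite[Lemma 5]{CT} they then estimate its root in each case, compute the vertex connectivity of $G$, and apply a theorem of Fiedler \cite{Fiedler}. Here this work is done by Lemma \ref{lem:sol}, inequality \eqref{eq:triangle} and the first half of Lemma \ref{lem:graph}. For random noise they bound $\norm{\z}_H^2$ from below, model by model, using variance computations and the Hanson-Wright inequality. Proposition \ref{prop:pyth} makes that step unnecessary.

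Later work pursues different guarantees. Tyagi \cite{Tyagi} finds regimes of Gaussian noise in which the solution of \eqref{eq:trs}, projected entrywise onto the circle, is closer to $\h$ than the data are. Fanuel and Tyagi \cite{FT1,FT2} obtain uniform error rates for nearest neighbor and local polynomial estimators, and conditions for the tightness of a semidefinite relaxation. We know of no earlier proof of Corollary \ref{cor:CT} other than that of \cite{CT18,CT}.

\subsection{Trust-region sub-problems and other tools}
Passing between the sphere and a convex problem on the ball is a known device. See Fortin and Wolkowicz \cite{FW}, and Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite[Section 2.1]{HK}, who note that there is no interior minimizer unless the linear term is orthogonal to the null space. The two constraints are also compared in \cite[Appendix B]{CT}. The estimate $\norm{H\gh}^2-q^2\le q(\Lambda-q)$ behind Proposition \ref{prop:pyth} is an instance of the variance bound of Bhatia and Davis \cite{BD}.

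\section{Concluding remarks}\label{sec:conclusion}
All four correlation guarantees of \cite{CT} come from comparing $\gh$ with $\h$ and measuring the Lagrange equation \eqref{eq:lagrange} in one of two ways. Inequality \eqref{eq:general} and Proposition \ref{prop:pyth} use only that $H$ is positive semidefinite and that $\frac12\norm{\h}_H^2\le S$. They therefore apply equally to weighted or disconnected graphs, and to penalties of higher order.

Like the original bounds, these are stability statements, and they do not show that $\gh$ improves on $\z$. It would be interesting to know whether the denoising guarantees of \cite{Tyagi} have a similarly short proof.

\end{document}
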